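\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Between diffusive and ballistic behaviour in the guided walk Metropolis algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the polynomial rate of convergence of the guided walk Metropolis on $\R^d$ when the target is a heavy-tailed convex measure with Lipschitz potential. On the real line momentum is known to double the rate of the random walk Metropolis. We show that in higher dimensions the factor can be any number between one and two, and that it is decided by how quickly the acceptance rate approaches one. If the target has mass about $\rho^{-r}$ outside the ball of radius $\rho$, and proposals made there are rejected with probability about $\rho^{-\gamma}$, then the random walk has rate $r/2$. The guided walk has rate at least $r/(2-\gamma)$ for every choice of coordinate axes, and exactly this rate for almost every choice. This follows from a formula in terms of level sets that needs no power law hypothesis. The rate doubles for every multivariate Student distribution, improves by exactly $4/3$ for a lasso-type posterior, and can be changed by rotating the axes.
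\end{abstract}

\section{Introduction}

The standard remedy for the random walk behaviour of a reversible Markov chain is to give it momentum. One of the simplest examples is the guided walk Metropolis of Gustafson \cite{gustafson}, in which each coordinate keeps its direction of travel until a proposal is rejected, and then turns around. It needs no gradients, and an iteration costs the same as one of the corresponding random walk Metropolis. Lifts of this kind can at best replace a diffusive time scale by roughly its square root \cite{clp,dhn}, and a similar limit holds for lifts of diffusions without a spectral gap \cite{grw}. The general theory does not say how much of this gain is realised for a given target $\pi$.

Heavy tails give a clean way to pose the question, because the gain then appears in an exponent. If $\pi$ is a density on $\R$ that decays as $|x|^{-1-r}$, the random walk Metropolis converges at polynomial rate $r/2$ \cite{jr}. Liu, Zhou and Livingstone \cite{lzl} proved that the guided walk has rate $r$, following a result of Vasdekis and Roberts \cite{vr} for the one-dimensional Zig-Zag process. They also showed that for light tails the two algorithms travel at comparable speeds, and suggested that momentum is most useful when the target is heavy-tailed or flattens out in some direction. Both one-dimensional proofs exploit the fact that a particle heading for the mode is essentially never turned back. This fails in higher dimensions. The bounds available there concern continuous-time processes with refreshment or friction, and do not improve on the diffusive rate \cite{adw,bsww}. When $\pi$ flattens more quickly in some directions than in others, as happens under near non-identifiability, we are not aware of even a conjectured rate.

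In this article we find the rate for the convex measures of Borell \cite{borell}, the heavy-tailed counterparts of log-concave distributions. The answer has a simple interpretation. Suppose that a level set of $\pi$ has length $R$ and width $\ell$. A guided walk inside it is turned around after about $\ell$ steps. If the turns destroy its memory then it needs $(R/\ell)^2$ such runs, and so $R^2/\ell$ iterations, to travel from one end to the other. The random walk needs $R^2$. Momentum therefore saves a factor $\ell$, which is the reciprocal of the rejection probability. When $\ell=R^\gamma$ the distance reached in $n$ iterations is $n^{1/(2-\gamma)}$, and every exponent between the diffusive $1/2$ and the ballistic $1$ can occur.

The closest earlier work on this mechanism is that of Bierkens, Kamatani and Roberts \cite{bkr}. They found the same time scale in a diffusion limit for the stationary Zig-Zag process on a Gaussian target with two scales, and observed that certain orientations are exceptional. We take from them the idea of correcting the slow coordinate under a condition that excludes such orientations. Their theorem concerns the weak convergence of paths, and does not bound the distance to equilibrium. In our setting the target is fixed, its level sets are general convex bodies whose shape changes with the level, and no scaling limit need exist.

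In Section \ref{sec:rates} we give the formula for the rate, together with the upper and lower bounds from which it follows. The algorithm is left unmodified, and in particular its momentum is never refreshed. In Section \ref{sec:examples} we express the rate through the rejection probability and work through three examples.

\section{Random \& Guided Walk Metropolis on $\R^d$}
\label{sec:rates}

Fix an orthonormal basis $e_1,\dots,e_d$, and write $x_i$ and $\partial_i$ for coordinates and derivatives in it. A momentum $p\in\{-1,+1\}^d$ is identified with the vector $\sum_i p_ie_i$. The state is $\xi=(x,p)$, and $\mu$ denotes the product of $\pi$ with the uniform distribution of $p$. Let $Z$ be the absolute value of a $N(0,\epsilon^2)$ variable. The kernel $P_i$ proposes $y=x+Zp_ie_i$ and moves to $(y,p)$ with probability $\alpha(x,y):=\min(1,\pi(y)/\pi(x))$. Otherwise it keeps $x$ and changes the sign of $p_i$. The \emph{guided walk Metropolis} is either of the $\mu$-invariant kernels
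\[
P=P_1P_2\cdots P_d\quad\text{(systematic scan)},\qquad P=\frac1d\sum_{i=1}^dP_i\quad\text{(random scan)}.
\]
Let $\Pi$ be the kernel that redraws $p$ uniformly. Under $\bar P:=\Pi P\Pi$ the position follows the coordinatewise \emph{random walk Metropolis} with $N(0,\epsilon^2)$ increments. All results below hold for both scans and every $\epsilon>0$.

The \emph{polynomial rate} of $P$ from $\xi$ is the supremum of those $\beta$ for which $\|P^n(\xi,\cdot)-\mu\|_{TV}=O(n^{-\beta})$, and similarly for $\bar P$. We consider the following targets.

\begin{assumption}
\label{ass:main}
The distribution $\pi$ has a positive density $\pi(x)=e^{-U(x)}$ on $\R^d$ such that
\begin{itemize}
\item[(i)] $U$ is Lipschitz with some constant $L$;
\item[(ii)] $\pi=V^{-a}$ outside a compact set, for some $a>d$ and some convex $V:\R^d\to\R$ that is positive there.
\end{itemize}
\end{assumption}

Condition (i) keeps the acceptance probability away from zero. Condition (ii) says that the tails are those of a convex measure. It holds for Student distributions, and more generally when a Gamma-distributed precision $t$ is integrated out of a log-concave density $e^{-tV(x)}$. No symmetry, regular variation or further smoothness is required.

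For small $u>0$ the level set $K_u:=\{x:\pi(x)\ge u\}$ is a convex body. Writing $|K_u|$ for its volume, put
\[
M(u):=u|K_u|,\qquad R(u):=\max_{x\in K_u}|x|,\qquad \ell(u):=\text{the radius of the largest ball inside }K_u .
\]
The mass of $\pi$ outside $K_u$ is at most a constant multiple of $M(u)$. For a function $T(u)$ that tends to infinity as $u\to0$, to be thought of as the time needed to cross $K_u$, define
\[
\beta[T]:=\liminf_{u\to0}\frac{\log(1/M(u))}{\log T(u)} .
\]
Lemma \ref{lem:geometry} shows that $\beta[R]$ is the tail index
\[
r:=\liminf_{\rho\to\infty}\frac{-\log\pi(|x|>\rho)}{\log\rho},
\]
which we allow to be infinite. Since $1\le\ell\le R$ for small $u$, we have $r/2\le\beta[R^2/\ell]\le r$. The following is our main result.

\begin{theorem}
\label{thm:main}
Under Assumption \ref{ass:main} the following hold from every starting point.
\begin{itemize}
\item[(i)] In every orthonormal basis the random walk Metropolis has polynomial rate $r/2$.
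\item[(ii)] In every orthonormal basis the polynomial rate of the guided walk Metropolis is at least $\beta[R^2/\ell]$ and at most $r$.
\item[(iii)] Outside a set of bases of Haar measure zero, which depends only on $\pi$, the polynomial rate of the guided walk Metropolis is exactly $\beta[R^2/\ell]$.
\end{itemize}
\end{theorem}

Part (i) is what existing results on the random walk Metropolis lead one to expect \cite{jr,alpw}. It is included so that both algorithms are compared under the same hypotheses. Proposition \ref{prop:ridge} shows that the exceptional set in (iii) cannot be removed.

The theorem rests on two bounds. The first holds in every basis.

\begin{proposition}
\label{prop:upper}
Let Assumption \ref{ass:main} hold and let $\beta>0$. If $M=O((R^2/\ell)^{-\beta})$ as $u\to0$, then there is $C<\infty$ such that for all $\xi=(x,p)$ and $n\ge1$
\[
\|P^n(\xi,\cdot)-\mu\|_{TV}\le\frac{C}{\pi(x)}\,n^{-\beta}.
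\]
If $M=O(R^{-2\beta})$ then the same bound holds for $\bar P$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The proof does not use a drift condition. As in the theory of hypocoercivity \cite{dms} we perturb the $L^2(\mu)$ norm, and as with weak Poincar\'e inequalities \cite{rw} we pay for the far tail with the supremum norm. The perturbation is a weight built from the classical virial $p\cdot x$. The derivative of $\pi(x)\,p\cdot x$ along $p$ contains the cross terms $p_ip_jx_i\partial_jU$. Each is odd in $p_j$ and carries the factor $\partial_jU$, so it is controlled by the rejections in coordinate $j$, and refreshment is not needed. To handle level sets of arbitrary shape we use one virial for each level set, with its centre moved towards that of the inscribed ball. This is how $\ell$ enters.

The second bound says that a distant half-space cannot receive its share of the mass too quickly.

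\begin{proposition}
\label{prop:lower}
Let Assumption \ref{ass:main} hold, and fix a basis, a starting point $\xi$ and $A\ge1$. There are $\eta,c,C>0$ with the following property. Let $\rho\ge1$, let $b$ be a unit vector, put $m:=\pi(b\cdot x\ge\rho/2)$, and suppose that $\pi(b\cdot x\ge\rho/4)\le Am$. Then the total variation distance to $\mu$ after $n$ iterations from $\xi$ is at least
\[
m/2-C(e^{-cn}+e^{-c\rho})
\]
in each of the following cases.
\begin{itemize}
\item[(a)] The chain is the random walk and $n\le\eta\rho^2$.
\item[(b)] The chain is the guided walk and $n\le\eta\rho$.
\item[(c)] The chain is the guided walk and $n\le\eta\rho^2/\Lambda$, where $w$ is a unit vector with $|w\cdot p|\ge1/A$ for every momentum $p$, $S:=\{x:\rho/4\le b\cdot x\le\rho/2\}$, and
\begin{equation}
\label{eq:Lambda}
\Lambda:=1+\frac1m\int_S\left(|w\cdot x|+\frac{\min(|w\cdot x|,\rho)^2\,|\nabla U|^2}{\min_j|\partial_jU|+\rho^{-2}}\right)d\pi .
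\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

In applications $b$ is the long direction of a level set, $w$ is its thin direction, and $\Lambda$ plays the role of a diffusion coefficient. The condition on $w$ says that every momentum carries the chain across the level set. The denominator in \eqref{eq:Lambda} is not too small when any coordinate can be turned around at its boundary. For a typical basis both conditions are met, and $\Lambda$ is at most of order $\ell\log R$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\beta<\beta[T]$ then $M=O(T^{-\beta})$. Proposition \ref{prop:upper} therefore shows that the two rates are at least $\beta[R^2]=r/2$ and $\beta[R^2/\ell]$.

For the opposite bounds let $T$ be one of $R^2$, $R$ and $R^2/\ell$, and let $\beta[T]<\beta<\infty$. Lemma \ref{lem:levels} provides levels $u_k\to0$ with $M(u_k)\ge T(u_k)^{-\beta}$, and unit vectors $b,w$ for each of them, none of which depend on the basis. With $\rho=R(u_k)$ the hypothesis on $b$ in Proposition \ref{prop:lower} holds uniformly in $k$, and $m\ge4^{-d}M(u_k)$. Since $R\le T\le R^2$, the exponential terms are negligible in comparison with $m$ whenever $n\ge\sqrt\rho$. Case (a) with $T=R^2$ and $n=\lfloor\eta\rho^2\rfloor$ now completes the proof of (i). Case (b) with $T=R$ and $n=\lfloor\eta\rho\rfloor$ completes that of (ii).

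If $d=1$ then $\ell\ge R/2$ and (iii) follows from (ii). Let $d\ge2$ and $T=R^2/\ell$, and draw the basis from Haar measure. A coordinate $\Theta$ of a uniform point on the sphere satisfies $\Prob(|\Theta|\le t)\le Ct$. For fixed $p$ and $x$, the variable $w\cdot p$ has the law of $\sqrt d\,\Theta$, and $\partial_jU(x)$ has that of $|\nabla U(x)|\Theta$. As $|\nabla U|\le L$, for $\rho\ge2$ we obtain
\[
\E\max_p|w\cdot p|^{-1/2}\le C,\qquad \E\,\frac{|\nabla U(x)|^2}{\min_j|\partial_jU(x)|+\rho^{-2}}\le C|\nabla U(x)|\log\rho .
\]
Together with \eqref{eq:slab} this shows that the variables
\[
Y_k:=\max_p|w\cdot p|^{-1/2}+\frac{\Lambda}{\ell(u_k)\log R(u_k)}
\]
have bounded expectations. By Fatou's lemma, for almost every basis they are bounded along some subsequence. Along it case (c) applies with $n=\lfloor cT(u_k)/\log R(u_k)\rfloor=T(u_k)^{1-o(1)}$, and the distance is at least $cT(u_k)^{-\beta}=n^{-\beta-o(1)}$. The rate is therefore at most $\beta$. Letting $\beta$ decrease to $\beta[T]$ along a sequence proves (iii).
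\end{proof}

\section{The rejection rate \& three examples}
\label{sec:examples}

The formula in Theorem \ref{thm:main} can be read from the behaviour of the algorithm itself. Let
\[
\lambda_i(x,p):=1-\E\,\alpha(x,x+Zp_ie_i),\qquad \bar\lambda(\rho):=\frac1d\sum_{i=1}^d\E_\mu\big[\lambda_i\,\big|\,|x|>\rho\big].
\]
Thus $\bar\lambda(\rho)$ is the probability in equilibrium that a proposal made beyond radius $\rho$ is rejected. It is the same for the random walk and the guided walk.

\begin{theorem}
\label{thm:rejection}
Let Assumption \ref{ass:main} hold. Suppose that $\pi(|x|>\rho)=\rho^{-r+o(1)}$ and, in some basis, $\bar\lambda(\rho)=\rho^{-\gamma+o(1)}$ as $\rho\to\infty$, where $r$ and $\gamma$ are finite. Then $\gamma\in[0,1]$, and the polynomial rate of the guided walk Metropolis is at least
\[
\frac{r}{2-\gamma}
\]
in every basis, with equality in almost every basis.
\end{theorem}

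\begin{proof}
See Appendix \ref{app:examples}.
\end{proof}

When the level sets keep their shape the full doubling is achieved in every dimension, and the bound holds at the critical exponent itself. We write $f\asymp g$ if $f/g$ is eventually bounded away from zero and infinity.

\begin{proposition}
\label{prop:student}
Let $\pi$ be a Student distribution on $\R^d$ with $r>0$ degrees of freedom and any scale matrix. In every basis and for every $\xi$, $\|P^n(\xi,\cdot)-\mu\|_{TV}\asymp n^{-r}$.
\end{proposition}

\begin{proof}
Assumption \ref{ass:main} holds with $a=d+r$, and $\ell\asymp R$ and $M\asymp R^{-r}$. Apply Proposition \ref{prop:upper}, and Proposition \ref{prop:lower}(b) with $\rho=n/\eta$.
\end{proof}

The next example shows that all intermediate rates occur, and that the orientation of the axes matters. Write $\langle t\rangle:=\sqrt{1+t^2}$.

\begin{proposition}
\label{prop:ridge}
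On $\R^2$ let $\pi\propto V^{-a}$ with $a>2$, where in the standard coordinates
\[
V(x)=\langle x_1\rangle+\langle x_2\rangle^{1/\gamma}\quad(0<\gamma\le1),\qquad V(x)=\langle x_1\rangle+\cosh x_2\quad(\gamma=0).
\]
Then $r=a-1-\gamma$, and in almost every basis the guided walk Metropolis has polynomial rate $r/(2-\gamma)$. If $\gamma>0$ then in the standard basis it has polynomial rate $r$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:examples}.
\end{proof}

For $\gamma=0$ the target has polynomial tails and becomes flat along a ridge, yet in almost every basis momentum leaves the rate unchanged.

Finally, Proposition \ref{prop:lower} can be applied in the coordinates in which a statistical model is written. Consider a regression $y\sim N(Wx,t^{-1}I)$ with an $N\times d$ design matrix $W$. Give the precision $t$ a Gamma prior with shape $a_0$ and rate $b_0$, and given $t$ let the coefficients be independent with Laplace density $\frac12\nu t\,e^{-\nu t|x_j|}$. The marginal posterior of $x$ is
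\begin{equation}
\label{eq:lasso}
\pi(x)\propto\Big(b_0+\tfrac12|y-Wx|^2+\nu\sum_j|x_j|\Big)^{-a},\qquad a=a_0+N/2+d .
\end{equation}

\begin{proposition}
\label{prop:lasso}
Suppose that $k:=\dim\ker W\ge1$, that no column of $W$ is zero, and that $Wp\ne0$ for all $p\in\{-1,+1\}^d$. Then \eqref{eq:lasso} has tail index $r=a-(d+k)/2$. In the standard basis, for every $\xi$ there are $c,C>0$ such that for all large $n$
\[
c\,(n\log n)^{-2r/3}\le\|P^n(\xi,\cdot)-\mu\|_{TV}\le C\,n^{-2r/3}.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:examples}.
\end{proof}

The hypotheses hold for almost every design with more coefficients than observations. For these posteriors momentum multiplies the polynomial rate by exactly $4/3$.

\section{Discussion}

For heavy-tailed convex targets and typical axes, the gain from the guided walk is governed by the rejection rate in the tails. The doubling found in \cite{lzl} is the extreme case, in which level sets are about as wide as they are long. This is automatic on the real line. In higher dimensions the random walk is limited by the longest direction of the target, while the help that momentum can offer is limited by the shortest. Flatness in one direction is therefore not enough. An invertible linear map changes $M$, $R$ and $\ell$ only by bounded factors, so a fixed preconditioner can improve the rate only by producing one of the exceptional orientations.

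Several questions remain. We have not classified the exceptional bases, tracked the dependence of constants on the dimension, or decided whether the logarithm in Proposition \ref{prop:lasso} is needed. Targets with non-convex level sets are not covered, and neither are the heavy-tailed increments proposed in \cite{lzl}. The results of \cite{bkr} suggest that an algorithm that reflects its momentum in the gradient, instead of flipping one component, could attain the rate $r$ on elongated targets. It would be interesting to prove this under Assumption \ref{ass:main}.

\appendix

\section{Proofs of Section \ref{sec:rates}}

Assumption \ref{ass:main} is in force throughout. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the target, the algorithm and a fixed exponent $\beta$, but not on levels, times or test functions. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_1$ for the norm of $L^1(\mu)$. Gradients are taken in $x$, and statements about them hold almost everywhere.

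\subsection{Level sets}

We use two standard facts about convex bodies. Surface area is monotone under inclusion, and a body $K$ with inradius $\ell$ satisfies $|K|/\ell\le\operatorname{area}(\partial K)\le d|K|/\ell$.

\begin{lemma}
\label{lem:geometry}
There is $u_0>0$ such that the following hold for $0<s\le u\le u_0$.
\begin{itemize}
\item[(a)] $K_u=\{V\le u^{-1/a}\}$ is a convex body that contains the unit ball and has boundary $\{\pi=u\}$, and $K_s\subset2(u/s)^{1/a}K_u$. Outside $K_{u_0}$ we have $\pi=V^{-a}$ and $x\cdot\nabla U\ge(a+d)/2$.
\item[(b)] $M(s)\le2^d(s/u)^{1-d/a}M(u)$, and $\int\min(\pi,u)\,dx\le CM(u)$.
\item[(c)] There are orthonormal vectors $b_1,\dots,b_d$ and numbers $R(u)=R_1\ge\dots\ge R_d$ such that $|b_j\cdot x|\le R_j$ on $K_u$ and
\[
\prod_jR_j\le d!\,|K_u|,\qquad R_d\le C\ell(u),\qquad |K_u\cap\{b_1\cdot x\ge R_1/2\}|\ge4^{-d}|K_u| .
\]
\item[(d)] $c\,\pi(|x|>R(u))\le M(u)\le C\pi(|x|>R(u)/2)$, and $\beta[R]=r$.
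\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $U$ is Lipschitz and $\pi$ is integrable, $\pi\to0$ and $V\to\infty$ at infinity. This gives the description of $K_u$ for small $u$. Take $u_0$ so small that also $|V(0)|\le u_0^{-1/a}/2$. If $x\in K_s$ and $\theta=(s/u)^{1/a}/2$ then $V(\theta x)\le\theta V(x)+|V(0)|\le u^{-1/a}$, which is the inclusion. Convexity also gives $x\cdot\nabla U=a\,x\cdot\nabla V/V\ge a(1-V(0)/V)$ outside $K_{u_0}$, and the last claim follows on decreasing $u_0$.

(b) By (a), $|K_s|\le2^d(u/s)^{d/a}|K_u|$. Now use $\int\min(\pi,u)\,dx=\int_0^u|K_s|\,ds$ and $d<a$.

(c) Choose $y_j\in K_u$ successively at the greatest distance $R_j$ from the span of $y_1,\dots,y_{j-1}$, and let $b_1,\dots,b_d$ be the associated Gram--Schmidt vectors. Then $K_u$ lies in the stated box. It contains the simplex with vertices $0,y_1,\dots,y_d$, whose volume is $\prod_jR_j/d!$. The box has surface area at most $C\prod_jR_j/R_d$, so $\ell(u)\ge|K_u|/\operatorname{area}(\partial K_u)\ge cR_d$. The last claim holds because $\frac34y_1+\frac14K_u\subset K_u\cap\{b_1\cdot x\ge R_1/2\}$.

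(d) The inequalities follow from (b) and (c). Outside $K_{u_0}$ the density decreases strictly along rays, so for large $\rho$ the level $u=\max_{|x|\ge\rho}\pi(x)$ has $R(u)=\rho$. Thus $R$ takes all large values, and $\beta[R]=r$ follows.
\end{proof}

\begin{lemma}
\label{lem:levels}
Let $T$ be one of $R^2$, $R$ and $R^2/\ell$, and let $\beta[T]<\beta<\infty$. There are arbitrarily small levels $u$ with $M(u)\ge T(u)^{-\beta}$ for which the following holds. Put $\rho=R(u)$, $b=b_1$ and $w=b_d$, and define $S$ as in Proposition \ref{prop:lower}. Then
\[
4^{-d}M(u)\le\pi(b\cdot x\ge\rho/2)\le\pi(b\cdot x\ge\rho/4)\le CM(u),
\]
and if $d\ge2$ then
\begin{equation}
\label{eq:slab}
\int_S\big(|w\cdot x|+\min(|w\cdot x|,\rho)^2|\nabla U|\big)\,d\pi\le CM(u)\ell(u).
\end{equation}
\end{lemma}

\begin{proof}
The function $MT^\beta$ is bounded on compact subsets of $(0,u_0]$ and unbounded near zero. There are therefore arbitrarily small $u$ at which it is at least $1$, and at least half its supremum over $[u,u_0]$. For such a $u$ let $u'=\max_{|x|\ge\rho/4}\pi(x)$, which lies in $[u,u_0]$ once $u$ is small. Since $R(u')\ge\rho/4$ and $\ell(u')\le\ell(u)$, we have $T(u')\ge T(u)/16$, and so $M(u')\le2\cdot16^\beta M(u)$. Lemma \ref{lem:geometry}(b) then gives $u'\le A_0u$, where $A_0\ge1$ depends only on $a$, $d$ and $\beta$. In other words,
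\[
\pi(x)\le A_0u\qquad\text{whenever }|x|\ge\rho/4 .
\]
The bounds on the half-spaces now follow from Lemma \ref{lem:geometry}(b) and (c).

We may assume that $A_0u\le u_0$. For $s\le A_0u$ put $t=t(s):=2(A_0u/s)^{1/a}$, so that $K_s\subset tK_u$. The convex set $K_s\cap S$ lies in the box
\[
\{x:|b_1\cdot x|\le\rho,\ |b_j\cdot x|\le tR_j\text{ for }j\ge2\}.
\]
This box has volume at most $Ct^{d-1}|K_u|$ and surface area at most $Ct^{d-1}|K_u|/\min(tR_d,\rho)$. On it $|w\cdot x|\le tR_d\le Ct\ell(u)$. Hence
\[
\int_{K_s\cap S}|w\cdot x|\,dx+\int_{\partial K_s\cap S}\min(|w\cdot x|,\rho)^2\,d\mathcal H^{d-1}\le Ct^d|K_u|\ell(u).
\]
Integrate over $0<s\le A_0u$. By Fubini's theorem and the coarea formula the left side becomes that of \eqref{eq:slab}, while $\int_0^{A_0u}t(s)^d\,ds\le Cu$ because $d<a$.
\end{proof}

\subsection{One step of the guided walk}

Let $F_i$ be the operator that changes the sign of $p_i$. The kernel $P_iF_i$ is a Metropolis kernel and so is self-adjoint, which gives $P_i^*=F_iP_iF_i$ (see also \cite{al}). As $P_i$ commutes with $F_j$ for $j\ne i$, the adjoint $P^*$ is conjugate under $p\mapsto-p$ to the guided walk with the coordinates taken in reverse order. Similarly $\bar P^*$ is the random walk with the order reversed.

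When $i$ is fixed we write
\[
\tau_zf(x,p):=f(x+zp_ie_i,p),\qquad \alpha_z(x,p):=\alpha(x,x+zp_ie_i).
\]
The operators $\tau_z$ form a group, and have norm at most $e^{L|z|}$ on both $L^1(\mu)$ and $L^2(\mu)$. Factors $e^{C|z|}$ will be harmless, because $Z$ has all exponential moments. Define the non-negative quadratic forms
\[
D(f):=\|f\|^2-\|Pf\|^2,\qquad D_i(f):=\|f\|^2-\|P_if\|^2 .
\]
For the systematic scan put $\kappa=1$ and $f^{(i)}=P_{i+1}\cdots P_df$. For the random scan put $\kappa=1/d$ and $f^{(i)}=f$. Telescoping in the first case, and Jensen's inequality in both, give $\kappa\sum_iD_i(f^{(i)})\le D(f)$ and
\begin{equation}
\label{eq:scan}
Pf-f=\kappa\sum_i(P_i-I)f^{(i)},\qquad (Pf)^2-f^2=\kappa\sum_i(P_i-I)\big[(f^{(i)})^2\big]-\Gamma,
\end{equation}
where $\Gamma\ge0$ and $\mu(\Gamma)=D(f)$.

\begin{lemma}
\label{lem:dissipation}
We have $|\partial_iU|\le C(\lambda_i+F_i\lambda_i)$, and for bounded $f$ the following hold.
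\begin{itemize}
\item[(a)] $\|\tau_zf-f\|^2\le Ce^{C|z|}D_i(f)$ for all real $z$.
\item[(b)] $\int(\lambda_i+|\partial_iU|)(F_if-f)^2\,d\mu\le CD_i(f)$.
\item[(c)] $\|f^{(i)}-f\|^2+\|Pf-f\|^2+D_i(f)\le CD(f)$.
\item[(d)] For compact $K$ and $\delta>0$, if $\mu(f)=0$ then $\int_Kf^2\,d\mu\le C_{K,\delta}D(f)+\delta\|f\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\lambda_i$ is continuous, and it is positive because $\pi\to0$ at infinity. It is therefore bounded below on compact sets. If $x\notin K_{u_0}$ and $p_i\partial_iU(x)\ge0$, convexity of $V$ gives $\alpha_z\le(1+z|\partial_iU|/a)^{-a}$ for $z>0$. As $|\partial_iU|\le L$, this implies $\lambda_i\ge c|\partial_iU|$. The first claim follows.

We have $D_i(f)=\frac12\E(f(\xi')-f(\xi''))^2$, where $\xi\sim\mu$ and $\xi',\xi''$ are independent draws from $P_i(\xi,\cdot)$. Increments $z\in(0,1)$ are proposed and accepted with density at least $c$. Considering two acceptances, and then one acceptance and one rejection, we find
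\begin{equation}
\label{eq:two}
\int_0^1\!\!\int_0^1\|\tau_zf-\tau_{z'}f\|^2\,dz\,dz'+\int_0^1\!\!\int\lambda_i(F_if-\tau_zf)^2\,d\mu\,dz\le CD_i(f).
\end{equation}
Put $\Delta(z)=\|\tau_zf-f\|$. For $z,z'\in(0,1)$ we have $\Delta(z-z')\le C\|\tau_zf-\tau_{z'}f\|$, and so $\int_0^{1/2}\Delta^2\,dz\le CD_i(f)$. For $z,z'\in[0,1/4]$ we have $\Delta(z)\le C(\Delta(z+z')+\Delta(z'))$, and averaging over $z'$ gives $\Delta(z)^2\le CD_i(f)$. Any $\tau_z$ is a product of at most $4|z|+1$ such shifts or their inverses, which proves (a).

Now (a) and \eqref{eq:two} give (b) with the weight $\lambda_i$. The weight $|\partial_iU|$ follows from the first claim, since $(F_if-f)^2$ is invariant under $F_i$.

By (a) and (b), $\|P_if-f\|^2\le\E\Delta(Z)^2+\int\lambda_i(F_if-f)^2d\mu\le CD_i(f)$. Applying this to each $f^{(i)}$ bounds the first two terms in (c). For the third, $D_i(f)^{1/2}\le D_i(f^{(i)})^{1/2}+\|f-f^{(i)}\|$.

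For (d), take a ball $B\supset K$ with $\pi(B^c)\le\delta\pi(B)$. By (a) and (c), changing one coordinate at a time, $\|f(\cdot+y,\cdot)-f\|^2\le C_BD(f)$ for all $y\in B-B$. By (b) and (c), $\int_B(F_if-f)^2d\mu\le C_BD(f)$. As $\pi$ is bounded above and below on $B$, the variance of $f$ under $\mu$ conditioned on $B$ is at most $C_BD(f)$. Finally $(\int_Bf\,d\mu)^2/\pi(B)=(\int_{B^c}f\,d\mu)^2/\pi(B)\le\delta\|f\|^2$.
\end{proof}

The next lemma says that, up to errors controlled by $D$, an iteration acts as free motion with velocity $vp$, where $v:=\kappa\E Z$. Define
\[
\mathcal B_ig:=\frac{p_i\partial_i(\pi g)}{\pi},\qquad \mathcal Bg:=\sum_i\mathcal B_ig=p\cdot\nabla g-(p\cdot\nabla U)g .
\]

\begin{lemma}
\label{lem:flight}
Let $f$ be bounded, and let $g(x,p)$ be bounded and Lipschitz in $x$. Let $\omega(x)$ be a bounded function such that $|\nabla g|^2+g^2|\nabla U|\le\omega$ for every $p$. Then
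\begin{align}
\big|\ip{g}{Pf-f}+v\ip{\mathcal Bg}{f}\big|&\le C\sqrt{D(f)\,\pi(\omega)},\label{eq:lin}\\
\big|\ip{g}{(Pf)^2-f^2}+v\ip{\mathcal Bg}{f^2}\big|&\le C\sqrt{D(f)\ip{\omega}{f^2}}+C\big(\|g\|_\infty+\|\omega\|_\infty^{1/2}\big)D(f).\label{eq:quad}
\end{align}
If $G$ is a smooth function of $x$ alone that is bounded together with its first two derivatives, then
\begin{equation}
\label{eq:slow}
\big|\ip{G}{Pf-f}+v\ip{p\cdot\nabla G}{f}\big|\le C\|\nabla G\|\sqrt{D(f)}+C\|\nabla^2G\|_1\|f\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$. Let $h$ be either $1$ or $f$, and put $\Phi=fh$. In both cases
\[
|\Phi(\xi)-\Phi(\xi')|\le|f(\xi)-f(\xi')|\,(|h(\xi)|+|h(\xi')|).
\]
Put $[h]^2:=\ip{\omega}{h^2}+\|\omega\|_\infty D_i(h)$. By a change of variable and Lemma \ref{lem:dissipation}(a), and because $\omega$ does not depend on $p$,
\begin{equation}
\label{eq:shift}
\ip{\tau_t\omega}{(\tau_zh)^2}\le Ce^{C(|t|+|z|)}[h]^2,\qquad \ip{\tau_t\omega}{(F_ih)^2}=\ip{\tau_{-t}\omega}{h^2}\le Ce^{C|t|}[h]^2 .
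\end{equation}
We separate free motion from rejections by writing
\[
(P_i-I)\Phi=\E[\tau_Z\Phi-\Phi]+\E\big[(1-\alpha_Z)(F_i\Phi-\tau_Z\Phi)\big].
\]

For the first term, moving the shift onto $\pi g$ and differentiating gives
\[
\ip{g}{\tau_z\Phi-\Phi}=-\int_0^z\ip{\mathcal B_ig}{\tau_t\Phi}\,dt .
\]
We have $(\mathcal B_ig)^2\le C\omega$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:dissipation}(a) and \eqref{eq:shift}, replacing $\tau_t\Phi$ with $\Phi$ changes the integrand by at most $Ce^{Ct}D_i(f)^{1/2}[h]$.

The inner product of $g$ with the second term is bounded in absolute value by
\[
\Big(\E\int(1-\alpha_Z)(F_if-\tau_Zf)^2d\mu\Big)^{1/2}\Big(\E\int g^2(1-\alpha_Z)(|F_ih|+|\tau_Zh|)^2d\mu\Big)^{1/2}.
\]
The first factor is at most $CD_i(f)^{1/2}$ by Lemma \ref{lem:dissipation}(a) and (b). For the second, note that $1-\alpha_z\le\int_0^z\tau_t|\nabla U|\,dt$, and that $g^2\le2(\tau_tg)^2+2z\int_0^z\tau_{t'}|\nabla g|^2\,dt'$ for $0\le t\le z$. Hence
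\[
g^2(1-\alpha_z)\le C(1+z^2)\int_0^z\tau_t\omega\,dt,
\]
and by \eqref{eq:shift} the second factor is at most $C[h]$. We have shown that
\[
\big|\ip{g}{(P_i-I)\Phi}+\E Z\,\ip{\mathcal B_ig}{\Phi}\big|\le CD_i(f)^{1/2}[h].
\]

Apply this with $f^{(i)}$ in place of $f$, and sum using \eqref{eq:scan}. The term $\Gamma$ contributes at most $\|g\|_\infty D(f)$. By Lemma \ref{lem:dissipation}(c) we have $\|f^{(i)}-f\|^2\le CD(f)$, and therefore also $\ip{\omega}{(f^{(i)})^2}\le2\ip{\omega}{f^2}+C\|\omega\|_\infty D(f)$. By the Cauchy--Schwarz inequality we may thus replace $f^{(i)}$ with $f$ everywhere, within the stated errors. This proves \eqref{eq:lin} and \eqref{eq:quad}.

For \eqref{eq:slow} put $k:=P_iG-G=\E[\alpha_Z(\tau_ZG-G)]$, and note that $\|\tau_zG-G\|\le ze^{Lz}\|\nabla G\|$ for $z>0$. We compute $\ip{G}{P_if-f}$ in two ways. Since $P_i^*=F_iP_iF_i$, it equals $\ip{k}{F_if}$. Since $\mu(Gf)=\mu(P_i(Gf))$, it also equals
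\[
-\E\ip{\alpha_Z(\tau_ZG-G)}{\tau_Zf}=-\ip{k}{f}+O\big(\|\nabla G\|D_i(f)^{1/2}\big).
\]
Averaging the two, it is $\frac12\ip{k}{F_if-f}$ up to the same error. By Lemma \ref{lem:dissipation}(b) we may also replace $k$ with $\E[\tau_ZG-G]$. By Taylor's theorem this function differs from $(\E Z)p_i\partial_iG$ by at most $C\|\nabla^2G\|_1$ in $L^1(\mu)$. Finally $\frac12\ip{p_i\partial_iG}{F_if-f}=-\ip{p_i\partial_iG}{f}$. Applying the result to $f^{(i)}$ and summing as before gives \eqref{eq:slow}.
\end{proof}

The last preliminary lets us pass from bounded initial densities to fixed starting points.

\begin{lemma}
\label{lem:start}
Run either chain $(\xi_n)$ from $\xi=(x,p)$, and let $X_n$ be its position. Let $\sigma$ be the first iteration by the end of which every coordinate has had a move accepted. There is $q<1$ such that $\Prob(\sigma>n)\le Cq^n$, and such that the law of $\xi_k$ on the event $\{\sigma=k\}$ has a density $h_k\le Cq^k/\pi(x)$ with respect to $\mu$. Moreover $\Prob(|X_\sigma-x|\ge\rho)\le Ce^{-c\rho}$.
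\end{lemma}

\begin{proof}
From any state a proposal is accepted with probability at least $\delta:=\E e^{-LZ}$, which gives the first claim. The last follows by considering separately the event $\{\sigma>c\rho\}$ and the sum of the first $dc\rho$ increments, for small $c$.

For $J\subset\{1,\dots,d\}$ define a measure $\mu_J$ as follows. The coordinates outside $J$ are fixed at their initial values, those in $J$ have Lebesgue density $\pi$, and $p$ is uniform. Then $\delta_\xi\le2^d\mu_\emptyset/\pi(x)$, and $\mu_J=\mu$ when $J$ is the full set. The measure $\mu_J$ is invariant under $\Pi$, and under $P_i$ for $i\in J$. For $i\notin J$ the rejected part of $\mu_JP_i$ is at most $(1-\delta)\mu_J$. The accepted part is at most $C\mu_{J\cup\{i\}}$, because $\pi(y)\alpha(y,y')\le\pi(y')$ and $Z$ has a bounded density.

Let $H_J(k)$ be the least constant such that the law of $\xi_k$, on the event that exactly the coordinates in $J$ have moved, is at most $H_J(k)\mu_J$. For every proper subset $J$ and either scan,
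\[
H_J(k+1)\le(1-\delta/d)H_J(k)+C\sum_{J'\subsetneq J}H_{J'}(k).
\]
Induction on $|J|$ gives $H_J(k)\le Cq^k/\pi(x)$ for any fixed $q\in(1-\delta/d,1)$. In the same way $h_{k+1}\le C\sum_JH_J(k)$, where the sum is over proper subsets.
\end{proof}

\subsection{The upper bound}
\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
\textit{Step 1: the weight.} Fix $u<u_0$, and put
\[
T=T^*(u):=\sup_{u\le s\le u_0}R(s)^2/\ell(s),
\]
so that $R(u)\le T\le R(u)^2$. For $s\in(2^{-j-1}u_0,2^{-j}u_0]$ with $j\ge0$, let $\zeta_s$ be the centre of a fixed largest ball inside $K_{2^{-j}u_0}$. By Lemma \ref{lem:geometry}(a), $K_{2^{-j}u_0}\subset K_s\subset4K_{2^{-j}u_0}$. The ball of radius $\ell(s)/4$ about $\zeta_s$ therefore lies in $K_s$. For $s>u_0$ put $\zeta_s=0$. Fix $\theta\in(0,1)$ with $(1-\theta)(a+d)/2>d$, and define
\[
g(x,p):=\frac1{\pi(x)}\int_u^{\pi(x)}p\cdot(x-\theta\zeta_s)\,ds\quad\text{for }x\in K_u,
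\]
with $g=0$ elsewhere. This function is Lipschitz and compactly supported.

Let $R_x$ and $\ell_x$ denote $R$ and $\ell$ at the level $\min(\pi(x),u_0)$. Then $|x|\le R_x$, and $|\zeta_s|\le2(\pi(x)/s)^{1/a}R_x$ for $s\le\pi(x)$. Since $a>1$ it follows that $|g|\le CR_x$. Put $y=y(x):=x-\theta\zeta_{\pi(x)}$, so that $|y|\le2R_x$. On $K_u$,
\begin{equation}
\label{eq:gradg}
\nabla(\pi g)=(\pi-u)p-\pi\,(p\cdot y)\nabla U .
\end{equation}
Thus $|\nabla g|\le\sqrt d+CR_x|\nabla U|$, and Lemma \ref{lem:flight} applies with $\omega=C(1+R_x^2|\nabla U|)\I_{K_u}$. By the definition of $T$,
\begin{equation}
\label{eq:omega}
\|g\|_\infty+\|\omega\|_\infty^{1/2}\le CR(u)\le CT,\qquad \ip{\omega}{f^2}\le CT\,Q(f),
\end{equation}
where
\[
Q(f):=\int_{K_u}(1+\ell_x|\nabla U|)f^2\,d\mu .
\]

\textit{Step 2: a virial inequality.} By \eqref{eq:gradg}, on $K_u$
\[
-\mathcal Bg=y\cdot\nabla U-d(1-u/\pi)+\sum_jo_j,\qquad o_j:=p_j\partial_jU\sum_{i\ne j}p_iy_i .
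\]
Extend $o_j$ by zero outside $K_u$. Since $F_jo_j=-o_j$, the Cauchy--Schwarz inequality and Lemma \ref{lem:dissipation}(b) and (c) give
\[
|\ip{o_j}{f^2}|=\tfrac12\big|\ip{o_j}{(f-F_jf)(f+F_jf)}\big|\le C\sqrt{D(f)\ip{\omega}{f^2}} .
\]
For $x\notin K_{u_0}$ the vector $\nabla U(x)$ is an outer normal at $x$ to the convex body $K_{\pi(x)}$. This body contains the ball of radius $\ell_x/4$ about $\zeta_{\pi(x)}$, so $(x-\zeta_{\pi(x)})\cdot\nabla U\ge\ell_x|\nabla U|/4$. Hence
\[
y\cdot\nabla U-d=(1-\theta)\,x\cdot\nabla U-d+\theta(x-\zeta_{\pi(x)})\cdot\nabla U\ge c\,(1+\ell_x|\nabla U|).
\]
On $K_{u_0}$ both $y\cdot\nabla U$ and $\ell_x|\nabla U|$ are bounded. Combining these facts with \eqref{eq:quad} and \eqref{eq:omega},
\[
\ip{g}{(Pf)^2-f^2}\ge cQ(f)-C\int_{K_{u_0}}f^2\,d\mu-C\sqrt{T D(f)Q(f)}-CTD(f).
\]
The square root can be absorbed into the first and last terms. By Lemma \ref{lem:geometry}(b), $Q(f)\ge\|f\|^2-CM(u)\|f\|_\infty^2$. Applying Lemma \ref{lem:dissipation}(d) with small $\delta$, we conclude that for bounded $f$ with $\mu(f)=0$
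\begin{equation}
\label{eq:virial}
\ip{g}{(Pf)^2-f^2}\ge c\|f\|^2-CT\,D(f)-CM(u)\|f\|_\infty^2 .
\end{equation}

\textit{Step 3: decay in $L^2$.} Put $H(f):=C_1T\|f\|^2-\ip{g}{f^2}$. If the constant $C_1$ is large enough then $H(f)$ lies between $\frac12C_1T\|f\|^2$ and $\frac32C_1T\|f\|^2$, and \eqref{eq:virial} gives
\[
H(Pf)\le H(f)-c\|f\|^2+CM(u)\|f\|_\infty^2\le(1-c/T)H(f)+CM(u)\|f\|_\infty^2 .
\]
The kernel $P$ preserves the mean and does not increase the supremum norm, so we can iterate to obtain
\begin{equation}
\label{eq:decay}
\|P^nf\|^2\le3e^{-cn/T}\|f\|^2+CM(u)\|f\|_\infty^2 .
\end{equation}

For the random walk let $f$ depend only on $x$. Then $\bar Pf=\Pi Pf$, and so
\begin{equation}
\label{eq:Dbar}
D(f)\le\|f\|^2-\|\bar Pf\|^2 .
\end{equation}
By Lemma \ref{lem:dissipation}(c) the left side of \eqref{eq:virial} is at most $CR(u)D(f)^{1/2}\|f\|$. It follows that $\|f\|^2\le CR(u)^2D(f)+CM(u)\|f\|_\infty^2$. With \eqref{eq:Dbar} this gives \eqref{eq:decay} for $\bar P$, with $R(u)^2$ in place of $T$. The bound extends to all bounded $f$ of mean zero because $\bar P=\bar P\Pi$.

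\textit{Step 4: total variation.} We treat the guided walk, as the argument for the random walk is the same. For $u\le s\le u_0$ the hypothesis and Lemma \ref{lem:geometry}(b) give $M(u)\le2^dM(s)\le C(R(s)^2/\ell(s))^{-\beta}$. Hence $M(u)\le CT^*(u)^{-\beta}$. Also $T^*(u)\to\infty$ as $u\to0$, and $T^*(u/2)\le16T^*(u)$. For large $t$ we can therefore choose $u$ with $t/16\le T^*(u)\le t$, and \eqref{eq:decay} becomes
\[
\|P^nf\|^2\le3e^{-cn/t}\|f\|^2+Ct^{-\beta}\|f\|_\infty^2 .
\]
After increasing $C$ this holds for all $t>0$. Let $\varphi(n)$ be the supremum of $\|P^nf\|^2$ over $f$ with $\mu(f)=0$ and $\|f\|_\infty\le1$. Apply the last display to $P^nf$, with $t$ a sufficiently small multiple of $n$. This gives $\varphi(2n)\le2^{-\beta-1}\varphi(n)+Cn^{-\beta}$. Since $\varphi$ is non-increasing, $\varphi(n)\le Cn^{-\beta}$.

The same bound holds for $P^*$. For bounded $h$ and $f$, and $j=\lfloor n/2\rfloor$,
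\[
|\ip{h}{P^nf}-\mu(h)\mu(f)|\le\|P^{*j}(h-\mu(h))\|\,\|P^{n-j}(f-\mu(f))\|\le C(1+n)^{-\beta}\|h\|_\infty\|f\|_\infty .
\]
Decomposing according to the value of $\sigma$ in Lemma \ref{lem:start}, and recalling that $\pi$ is bounded,
\[
\|P^n(\xi,\cdot)-\mu\|_{TV}\le Cq^n+\frac{C}{\pi(x)}\sum_{k\le n}q^k(1+n-k)^{-\beta}\le\frac{C}{\pi(x)}\,n^{-\beta}.\qedhere
\]
\end{proof}

\subsection{The lower bound}
\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Constants may now depend on $A$ and $\xi$, but not on $\eta\in(0,1)$. Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$, and put $G(x):=\chi(b\cdot x/\rho)$. Then $\mu(G)\ge m$, $\mu(G>0)\le Am$, and
\[
\|\nabla G\|_1\le Cm/\rho,\qquad \|\nabla G\|^2+\|\nabla^2G\|_1\le Cm/\rho^2 .
\]
Let $f_k$ be $\bar P^kG$ in case (a) and $P^kG$ otherwise, so that $0\le f_k\le1$. By telescoping, and \eqref{eq:Dbar} in case (a), we have $\sum_kD(f_k)\le\|G\|^2\le Am$. We claim that for all $n$ in the stated range
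\begin{equation}
\label{eq:claim}
|\ip{G}{f_n-G}|\le C\sqrt\eta\,m .
\end{equation}

Summing \eqref{eq:slow} over $k<n$ and using the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:crude}
|\ip{G}{f_n-G}|\le Cm\Big(\frac{\sqrt n}{\rho}+\frac n{\rho^2}\Big)+v\sum_{k<n}|\ip{p\cdot\nabla G}{f_k}| .
\end{equation}
In all cases $n\le\eta\rho^2$. In case (a) the last sum vanishes, since $f_k$ does not depend on $p$. Otherwise it is at most $Cmn/\rho$. This proves \eqref{eq:claim} in cases (a) and (b), and in case (c) when $\Lambda\ge\sqrt\eta\,\rho$.

It remains to treat case (c) with $\Lambda<\sqrt\eta\,\rho$. Let $\phi(x)$ be $w\cdot x$ truncated to the interval $[-\rho,\rho]$, and introduce the corrector
\[
\psi(x,p):=-\phi(x)\,\frac{p\cdot\nabla G(x)}{w\cdot p}.
\]
It is supported in $S$ and invariant under $p\mapsto-p$. It satisfies $|\psi|\le C|\phi|/\rho$ and $|\nabla\psi|\le C/\rho$. It is designed to cancel the last term of \eqref{eq:crude}. Indeed
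\[
p\cdot\nabla(G+\psi)=(p\cdot\nabla G)\,\I_{\{|w\cdot x|\ge\rho\}}-\phi\,\frac{(p\cdot\nabla)^2G}{w\cdot p},
\]
which is at most $C\rho^{-2}|w\cdot x|\I_S$ in absolute value. Therefore
\begin{equation}
\label{eq:psi}
\|p\cdot\nabla(G+\psi)\|_1\le Cm\Lambda/\rho^2,\qquad \|\psi\|_1\le Cm\Lambda/\rho\le C\sqrt\eta\,m .
\end{equation}

Put $\vartheta:=\min_j|\partial_jU|+\rho^{-2}$. The bound \eqref{eq:lin} applies to $\psi$ with $\omega=C\rho^{-2}(1+\phi^2|\nabla U|)\I_S$. Since $|\nabla U|\le2|\nabla U|^2/\vartheta+\rho^{-2}$ and $|\phi|\le\rho$, we have $\pi(\omega)\le Cm\Lambda/\rho^2$.

The remaining part of $\mathcal B\psi$ is $-(p\cdot\nabla U)\psi$. It changes sign under $p\mapsto-p$, and so it is orthogonal to $\Pi f$. The Poincar\'e inequality on the discrete cube and Lemma \ref{lem:dissipation} give
\[
\int\vartheta\,(f-\Pi f)^2d\mu\le\sum_j\int|\partial_jU|(F_jf-f)^2d\mu+\rho^{-2}\|f\|^2\le C\widetilde D(f),
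\]
where $\widetilde D(f):=D(f)+\rho^{-2}\|f\|^2$. By the Cauchy--Schwarz inequality and \eqref{eq:Lambda},
\[
|\ip{(p\cdot\nabla U)\psi}{f}|\le C\big(m\Lambda\rho^{-2}\widetilde D(f)\big)^{1/2}.
\]
Adding \eqref{eq:slow} for $G$ to \eqref{eq:lin} for $\psi$ therefore yields
\[
|\ip{G+\psi}{f_{k+1}-f_k}|\le C\big(m\Lambda\rho^{-2}\widetilde D(f_k)\big)^{1/2}+Cm\Lambda\rho^{-2}.
\]
For $n\le\eta\rho^2/\Lambda$ we have $\sum_{k<n}\widetilde D(f_k)\le2Am$. Summing gives $|\ip{G+\psi}{f_n-G}|\le C\sqrt\eta\,m$, and the second bound in \eqref{eq:psi} completes the proof of \eqref{eq:claim}.

Since $\|f_n\|\le\|G\|$, the claim implies that $\|f_n-G\|^2\le2|\ip{G}{f_n-G}|\le C\sqrt\eta\,m$. The functions $f_n$ and $G$ have the same integral, and $(G-f_n)_+$ vanishes wherever $G$ does. Hence
\[
\|f_n-G\|_1=2\|(G-f_n)_+\|_1\le2\sqrt{Am}\,\|f_n-G\|\le C\eta^{1/4}m .
\]
The same holds at all earlier times. By Lemma \ref{lem:start},
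\[
f_n(\xi)\le\Prob(\sigma>n)+\E\,G(X_\sigma)+\sum_{k\le n}\|h_k\|_\infty\|f_{n-k}-G\|_1\le C(e^{-cn}+e^{-c\rho})+C\eta^{1/4}m .
\]
The total variation distance is at least $\mu(G)-f_n(\xi)$. It remains to choose $\eta$ so that the last term is at most $m/2$.
\end{proof}

\section{Proofs of Section \ref{sec:examples}}
\label{app:examples}

\begin{proof}[Proof of Theorem \ref{thm:rejection}]
Put $J(\rho):=\int_{|x|>\rho}|\nabla\pi|\,dx$. The first claim of Lemma \ref{lem:dissipation} and the bound $\pi(1-\alpha_z)\le\int_0^z\tau_t|\nabla\pi|\,dt$ give
\[
cJ(\rho)\le\bar\lambda(\rho)\,\pi(|x|>\rho)\le CJ(\rho/2)+\Prob(Z>\rho/2).
\]
Hence $J(\rho)=\rho^{-r-\gamma+o(1)}$. We compare $J$ with $M/\ell$. By the coarea formula and Lemma \ref{lem:geometry}(a),
\[
J(R(u))\le\int_0^u\operatorname{area}(\partial K_s)\,ds\le Cu\operatorname{area}(\partial K_u)\le CM(u)/\ell(u).
\]
For the reverse bound let $d\ge2$, and consider the lines parallel to $b_d$ that meet $K_u\cap\{b_1\cdot x>R(u)/2\}$. They stay outside the ball of radius $R(u)/2$, and along each of them $\pi$ has total variation at least $u$. By Lemma \ref{lem:geometry}(c) their cross-section has area at least $4^{-d}|K_u|/(2R_d)$. Thus $J(R(u)/2)\ge cM(u)/\ell(u)$. For $d=1$ this holds because $J(R(u)/2)\ge u=M(u)/(2\ell(u))$.

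It follows that $M/\ell=R^{-r-\gamma+o(1)}$, while $M=R^{-r+o(1)}$ by Lemma \ref{lem:geometry}(d). Therefore $\ell=R^{\gamma+o(1)}$. So $\gamma\in[0,1]$ and $\beta[R^2/\ell]=r/(2-\gamma)$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ridge}]
The function $V$ is convex and $|\nabla V|\le CV$, so Assumption \ref{ass:main} holds. For $\gamma>0$ the set $\{V\le t\}$ lies between two centred rectangles with sides of order $t$ and $t^\gamma$. Hence $R\asymp t$, $\ell\asymp t^\gamma$ and $M\asymp t^{1-a}\ell$. For $\gamma=0$ the same holds with $\log t$ in place of $t^\gamma$. Theorem \ref{thm:main} gives the first claim.

Now let $\gamma>0$ and use the standard basis. Write $V=V_1(x_1)+V_2(x_2)$ and $\delta_i:=V_i/(V\langle x_i\rangle)$. Then $\delta_i\le1/\langle x_i\rangle$, $\delta_i\to0$ as $|x|\to\infty$, and
\[
|\partial_iU|\le C\delta_i,\qquad |\partial_i^2U|\le C\delta_i/\langle x_i\rangle .
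\]
A shift by $z$ changes these bounds by a factor of at most $e^{C|z|}$. Taylor's theorem therefore gives $\lambda_i=(\E Z)(p_i\partial_iU)_++O(\delta_i/\langle x_i\rangle)$.

For $\rho\ge2$ put $g:=\chi(|x|/\rho)\,p\cdot x$, where now $\chi$ is smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Then $|g|\le C\rho$ and $|\nabla g|\le C$. The function
\[
(P_i^*-I)g=\E[\alpha_{-Z}(\tau_{-Z}g-g)]-2\chi(|x|/\rho)\,p_ix_i\,F_i\lambda_i
\]
is bounded uniformly in $\rho$. On $\{|x|\le\rho/2\}$ it equals
\[
\E Z\,\big(x_i\partial_iU-1-p_ix_i|\partial_iU|\big)+O\big(\delta_i+(1+|x|)^{-1}\big).
\]
Take the inner product of the second identity in \eqref{eq:scan} with $g$. The term $\Gamma$ contributes at most $C\rho D(f)$, and replacing $f^{(i)}$ with $f$ costs at most $CD(f)^{1/2}\|f\|$. The region $\{|x|>\rho/2\}$ contributes at most $C\rho^{-r}\|f\|_\infty^2$. On its complement $p_ix_i|\partial_iU|$ is odd in $p_i$ and $x_i^2|\partial_iU|\le C\rho$, so by Lemma \ref{lem:dissipation}(b) this term contributes at most $C(\rho D(f))^{1/2}\|f\|$. By Lemma \ref{lem:geometry}(a), the sum over $i$ of the remaining terms exceeds a positive constant outside a fixed compact set. Using Lemma \ref{lem:dissipation}(d) on that set, we obtain for $\mu(f)=0$
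\[
\ip{g}{(Pf)^2-f^2}\ge c\|f\|^2-C\rho D(f)-C\rho^{-r}\|f\|_\infty^2 .
\]
This is \eqref{eq:virial} with $\rho$ and $\rho^{-r}$ in place of $T$ and $M(u)$, and it holds for either order of the coordinates. Steps 3 and 4 in Appendix \ref{app:upper} show that the rate is at least $r$. By Theorem \ref{thm:main}(ii) it equals $r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lasso}]
Let $V$ be the expression in brackets in \eqref{eq:lasso}. It is convex, $V\ge b_0$ and $|\nabla V|\le C\sqrt V$, so Assumption \ref{ass:main} holds. Write $x=x'+x''$ with $x'\in\ker W$ and $x''\perp\ker W$. For large $t$,
\[
\{|x'|\le ct,\ |x''|\le c\sqrt t\}\subset\{V\le t\}\subset\{|x'|\le Ct,\ |x''|\le C\sqrt t\}.
\]
As $1\le k\le d-1$, we get $R\asymp t$, $\ell\asymp\sqrt t$ and $M\asymp t^{-r}$ with $r=a-(d+k)/2$. The upper bound follows from Proposition \ref{prop:upper}.

For the lower bound take a unit vector $b\in\ker W$. No momentum lies in $\ker W$, so there is a unit vector $w\perp\ker W$ with $w\cdot p\ne0$ for all $p$. The inclusions above show that $\pi(b\cdot x\ge\rho)\asymp\rho^{-r}$. We estimate $\Lambda$ for large $\rho$.

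On $S$ we have $V\ge c\rho$. Split $S$ into pieces on which $t\le V<2t$, where $t=2^ic\rho$ and $i\ge0$. Such a piece lies in
\[
E_t:=\{|b\cdot x|\le\rho,\ |x'|\le Ct,\ |x''|\le C\sqrt t\},
\]
and $t^{-a}|E_t|\le C\rho\,t^{-r-1}$. On the piece we have $\pi\le Ct^{-a}$, $|w\cdot x|\le C\sqrt t$, $|\nabla U|\le C/\sqrt t$ and $|\partial_jU|\ge c|\partial_jV|/t$. If $W_j$ is the $j$th column of $W$, then at each point $\partial_jV$ equals one of the two functions $W_j\cdot(Wx''-y)\pm\nu$. These are non-constant affine functions of $x''$, because $W_j\ne0$. Under the uniform distribution on $E_t$ each is $O(\sqrt t)$ and has density at most $C/\sqrt t$. The piece therefore contributes at most
\[
C\rho\,t^{-r-1}\left(\sqrt t+\frac1{\sqrt t}\int_0^{C\sqrt t}\frac{dz}{cz/t+\rho^{-2}}\right)\le C\rho\,t^{-r-1/2}\log\rho
\]
to the integral in \eqref{eq:Lambda}. Summing over the pieces gives $\Lambda\le C\sqrt\rho\,\log\rho$. For large $n$, Proposition \ref{prop:lower}(c) thus applies with $\rho$ a sufficiently large constant multiple of $(n\log n)^{2/3}$. The distance is then at least $c\rho^{-r}$, as required.
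\end{proof}

\end{document}
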